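# The Memory Complexity of Online Inference in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to learn and certify the return distribution of a policy from a stream of transitions. The target is the return distribution itself, without categorical or quantile projection. We construct an online confidence band that is valid at all times for every tabular model. On any class with equicontinuous return distribution functions, its width is asymptotically at most $2\sigma\sqrt{2\log\log t/t}$, where $\sigma^2$ is the pointwise efficient variance. Its memory is at most a polylogarithmic factor times the metric entropy of the class at scale $t^{-1/2}$, and metric entropy also bounds the memory of every estimator from below. We then evaluate this entropy. For Lipschitz reward densities and discount factor $\gamma$, the optimal memory is $\exp\sqrt{\log(1/\gamma)\log t}$ bits, up to polylogarithmic factors. For rewards without atoms, $t^{o(1)}$ bits suffice, even when no density exists. If a fraction $w$ of the reward law is arbitrary, the optimal memory is $t^{\log\gamma/(2\log(\gamma w))+o(1)}$. A single return quantile requires only polylogarithmic memory.

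## 1 Introduction

Distributional reinforcement learning [1] estimates the law of the discounted return, from which tail risks can be read off. An algorithm can keep only a finite description of this law. The standard descriptions consist of $m$ atoms, placed on a grid [1] or at quantiles [7].

Cheng and Zhang [6] recently brought anytime-valid inference to this setting. Under Lipschitz reward densities, they obtain confidence sequences of length $O(\sqrt{\log\log t/t})$ from histograms with at least order $t^{1/2}$ counters. Their target is the fixed point of the quantile-projected Bellman equation for a fixed $m$. The risk actually faced by an agent is determined by the unprojected return distribution. A law with $m$ atoms is at Kolmogorov distance at least $1/(2m)$ from every continuous law, so atomic representations need nearly $t^{1/2}$ atoms before their bias falls to the sampling error. It is natural to ask whether polynomial memory is unavoidable, and whether a finite-sample guarantee costs more memory than a point estimate.

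We answer both questions. Certification costs at most a polylogarithmic factor in memory and accuracy, for every class with equicontinuous return distribution functions. Polynomial memory is forced only by atoms in the rewards.

There are two main difficulties. A band that is valid for every model must check the distribution function at about $t^{1/2}$ places, although it cannot store that many values. In addition, rewards without atoms can be arbitrarily rough, so the compressibility of the return has to come from the Bellman equation itself.

### 1.1 Our Contributions

We first reduce memory to metric entropy. Theorem 3.1 gives a band for the return distributions of all states, under synchronous, asynchronous and Markovian sampling. Its coverage requires no assumption on the model, and its leading width is governed by the efficient variance. Its memory is controlled by the metric entropy of any prescribed regular class. Theorem 3.2 gives the same guarantees for one true return quantile with polylogarithmic memory.

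We then evaluate the entropy in Theorem 3.3, which yields the following memory requirements (Corollary 3.1).

| Rewards | Bits for the whole return distribution |
|---|---|
| Lipschitz densities, as in [6] | $e^{\sqrt{\log(1/\gamma)\log t}}$, optimal up to polylogarithmic factors |
| No atoms, with any fixed modulus of continuity | at most $t^{o(1)}$ |
| Lipschitz densities mixed with an arbitrary part of mass $w$ | $t^{\log\gamma/(2\log(\gamma w))+o(1)}$, with optimal exponent |

The second row rests on a Fourier estimate of independent interest (Lemma 4.5). For rewards without atoms, and for every fixed $k$, the return distribution has only $N^{o(1)}$ Fourier coefficients larger than $N^{-k}$ among its first $N$.

### 1.2 Related Work

**Representations of Return Distributions.** The closest guarantees use a number of parameters polynomial in the inverse accuracy $1/\epsilon$. Rowland et al. [19] use $O(\epsilon^{-2})$ categories. Bringas Miranda et al. [3] use $O(\epsilon^{-1})$ moments, and obtain faster polynomial rates when the log-density of the return is smooth. Cai et al. [4] obtain Cramér error $O(m^{-2})$ with $m$ uniform bins under a smoothness condition. The Fourier form of the Bellman equation, which we use, appears in Farahmand [10]. We know of no earlier subpolynomial memory bound, or matching lower bound, for return distributions.

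**Inference for Return Distributions.** Zhang et al. [20] and Cheng et al. [5] develop fixed-time asymptotic inference from an empirical model built on the full sample. Howard and Ramdas [14] give time-uniform bands for directly observed data. Our union bound over stages is a form of the stitching method of Howard et al. [15]. Lower bounds at the iterated-logarithm rate appear in [6, 9].

**Inference with Limited Memory.** See [2] for a survey. Guha and McGregor [12] approximate one quantile of a randomly ordered stream in small space. Lebeda and Tětek [16] test identity to a known law in Kolmogorov distance with polylogarithmic space. Our scan uses their observation that dyadic intervals can be examined one after another, because light intervals need few samples. We apply it to an unknown law that is not directly observed. We combine it with a two-level correction in the spirit of multilevel Monte Carlo [11] and with the halving algorithm [17].

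**Fourier Analysis of Random Sums.** Diakonikolas et al. [8] use Fourier sparsity to learn sums of independent integer variables. For homogeneous self-similar measures, the Erdős–Kahane argument gives some power decay outside a sparse set of frequencies [18]. We need every power, which calls for a different argument. It borrows the idea of summing conditional variances over scales from Hochman [13].

Section 2 fixes the setting, and Section 3 states the construction and the theorems. Section 4 derives the theorems from lemmas proved in the appendices. Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Setup

Fix a finite state space $\mathcal S$, a discount factor $\gamma\in(0,1)$ and a policy. Write
$$V=\frac1{1-\gamma},\qquad \lambda=\log\frac1\gamma,\qquad \rho_t=\sqrt{\frac{2\log\log t}{t}}.$$
A *model* is a family $Q=(Q_s)_{s\in\mathcal S}$, where $Q_s$ is the joint law on $[0,1]\times\mathcal S$ of the reward and the next state under the policy. Put $Q_{sv}=Q_s(\cdot\times\{v\})$, and write $Q_sf$ for $\int f\,dQ_s$. For a trajectory $(S_k,R_k)_{k\ge0}$ started at $s$, define
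$$G_k=\sum_{i<k}\gamma^iR_i,\qquad G=G_\infty,\qquad F_s(x)=F^Q_s(x)=\mathbb P^Q_s(G\le x).$$
Let $\eta_s$ be the law of $G$. Fourier transforms are $\widehat\mu(\xi)=\int e^{\mathrm i\xi x}\mu(dx)$. Constants may depend on $|\mathcal S|$, $\gamma$, the confidence level, the model class and the sampling frequencies.

### 2.2 Sampling and Memory

We use the three sampling schemes of [6]. A round supplies one transition from each state (synchronous), from a state drawn from a fixed law with full support (asynchronous), or from the current state of one trajectory (Markovian).

Given the past and the set of sampled states, the new transitions are independent with laws $Q_s$. Coverage uses only this property. For statements about width under Markovian sampling, we assume that the chain is irreducible. Each state $s$ is then sampled with a limiting frequency $d_s>0$.

An *online algorithm* retains a string of $M_t$ bits after round $t$, where $M_t$ is deterministic. The string is a function of $t$, the previous string and the new observations. The output is a function of $t$ and the string. Both may also depend on an independent random seed. Computation within a round is not charged.

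### 2.3 Model Classes and Metric Entropy

Let $\|F-F'\|_\infty=\max_s\sup_x|F_s(x)-F'_s(x)|$. The metric entropy $\mathcal H(\mathcal Q,\epsilon)$ of a class $\mathcal Q$ is the base-two logarithm of the smallest size of an $\epsilon$-net of $\{F^Q:Q\in\mathcal Q\}$ in this norm. Net points may be arbitrary tuples of functions.

A class is *regular* if its return distribution functions are equicontinuous on $\mathbb R$. By Lemma 4.1, they are then uniformly Hölder with some exponent $\kappa\in(0,1]$. Fix $A\ge3$. We study three regular classes.

- $\mathcal Q_{\rm Lip}$ consists of the models in which each $Q_{sv}$ has a density $p_{sv}$ on $[0,1]$, with $\sum_v\|p_{sv}\|_\infty\le A$ and $\sum_v\operatorname{Lip}(p_{sv})\le A$. Every MDP satisfying Assumption 1 of [6] belongs to it for some $A$.
- $\mathcal Q_{\rm cont}(\omega)$ consists of the models with $Q_s(J\times\mathcal S)\le\omega(|J|)$ for all closed intervals $J$. Here $\omega$ is nondecreasing and $\omega(0+)=0$. Every model whose rewards have no atoms belongs to such a class.
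- $\mathcal Q_{\rm mix}(w)$, for $0<w<1$, consists of the mixtures $(1-w)Q^1+wQ^2$ with $Q^1\in\mathcal Q_{\rm Lip}$ and $Q^2$ arbitrary.

### 2.4 The Efficient Variance

Suppose that all $F_s$ are continuous. For a starting state $z$ and a point $x$, define
$$\phi_s(r,v)=\sum_{k\ge0}\mathbb E_z\Big[\mathbf 1\{S_k=s\}\Big\{F_v\Big(\frac{x-G_k-\gamma^kr}{\gamma^{k+1}}\Big)-F_s\Big(\frac{x-G_k}{\gamma^k}\Big)\Big\}\Big],\tag{1}$$
$$\sigma_z^2(x)=\sum_s d_s^{-1}\operatorname{Var}_{Q_s}(\phi_s).$$
The $k$th integrand vanishes unless $G_k\le x\le G_k+\gamma^kV$. By Lemma 4.1 the series converges uniformly, so $\sigma_z$ is continuous. The array $\phi$ is the derivative of $Q\mapsto F^Q_z(x)$; see (A.2). Thus $\sigma^2_z(x)$ is the usual efficiency bound when $Q$ is unrestricted.

## 3 Main Results

### 3.1 Online Confidence Bands by Scanning

Fix $\alpha\in(0,1)$ and a regular class $\mathcal Q$ with Hölder exponent $\kappa$. The algorithm runs in stages $j\ge3$, with
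$$t_j=\lceil e^{j/\log j}\rceil,\qquad \alpha_j=\frac{\alpha}{3j\log^2j}.$$
Then $2\sum_j\alpha_j\le\alpha$, $\log(1/\alpha_j)\sim\log\log t_j$, and $t_{j+1}-t_j\sim t_j/\log\log t_j$. Within stage $j$, write
$$T=t_j,\quad D=\lceil\log^2T\rceil,\quad B=D^{\lceil6/\kappa\rceil},\quad \theta=\rho_T/\sqrt2,$$
$$\epsilon=T^{-1/2},\quad \epsilon_0=\frac{\epsilon}{D+4},\quad \delta=V(2^{-D}+\gamma^D),\quad \ell=\log\frac{2|\mathcal S|(B+1)t_{j+1}^2}{\alpha_j}.$$
The output of stage $j$ is reported for $t_{j+1}\le t<t_{j+2}$. If the stage fails, or if $t<t_4$, the trivial band $[0,1]$ is reported.

**Step 1: a coarse model.** During rounds $\sqrt T<t\le T$, round the rewards down to multiples of $1/B$ and count the resulting transitions. Let $n_s$ be the number of transitions from $s$, and let $\bar Q_s$ be their empirical law. Let $Q^B$ be the true model with rounded rewards.

A *test* is an array $g=(g_s)$ of functions on $[0,1]\times\mathcal S$, with a weight $\varpi(g)$. We use two families, whose total weight is less than one.

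- Enumerate the arrays whose entries $g_s(\cdot,v)$ are polynomials with rational coefficients. The $i$th has weight $1/(4i^2)$.
- For states $s,v$, a set $J$ of consecutive grid points and an integer $c\ne0$, take $g_s=c\mathbf 1_{J\times\{v\}}$ and all other entries zero. This has weight $1/\{8c^2|\mathcal S|^2(B+1)^2\}$.

Let $\mathcal C$ be the set of models $Q'$ with rewards on the grid such that
$$\sum_sn_s\big\{\theta\bar Q_sg_s-\log Q'_se^{\theta g_s}\big\}\le\log\frac1{\alpha_j\varpi(g)}\quad\text{for every test }g.\tag{2}$$
This set is determined by the counts.

**Step 2: a scan of the correction.** This step uses rounds $T<t\le t_{j+1}$. It runs for each starting state $z$, which we suppress from the notation.

A *rollout* starts at $z$, waits for an observed transition from its current state, follows it, and stops after $D$ steps. Rollouts are built one after another. Let $\bar G$ and $\widetilde G$ be the discounted sums of a rollout, with rewards rounded down to multiples of $1/B$ and $2^{-D}/B$, respectively. If $\widetilde F$ is the distribution function of $\widetilde G$, then
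$$\bar G\le\widetilde G\le\bar G+V/B,\qquad \widetilde F(x-\delta)\le F_z(x)\le\widetilde F(x).\tag{3}$$

The *knots* are $a=iV/B$ for $-1\le i<B$, and the *cell* of $a$ is $(a,a+V/B]$. Put $\Psi_a(Q')=\mathbb P_z^{Q'}(G_D\le a)$. For $x\ge a$,
$$\widetilde F(x)=\Psi_a(Q^B)+\Gamma_a(x),\qquad \Gamma_a(x)=\mathbb P(a<\widetilde G\le x)-\mathbb P(\bar G\le a<\widetilde G).\tag{4}$$
Step 1 controls the first term. Within a cell, the second term involves only events of small probability.

For an event $E$, the routine $\mathrm{Est}(E)$ reads fresh rollouts until the frequency $\hat p$ of $E$ among the first $n$ satisfies $2\sqrt{\hat p\ell/n}+\ell/n\le\epsilon_0$. It then returns $\hat p$. All cells run the following scan in parallel on the same rollouts.

> **Algorithm 1: scan of the cell of $a$.**
>
> Set $y_a=-\mathrm{Est}(\bar G\le a<\widetilde G)$ and call $\mathrm{Visit}((a,a+V/B],y_a,0)$.
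>
> $\mathrm{Visit}(J,y,k)$:
> 1. Set $m=\mathrm{Est}(\widetilde G\in J)$.
> 2. If $m\le2\epsilon_0$, emit the *record* $(J,y)$ and return $m$.
> 3. If $k=D$, declare failure.
> 4. Bisect $J$ into a left half $J_1$ and a right half $J_2$. Set $m_1=\mathrm{Visit}(J_1,y,k+1)$, call $\mathrm{Visit}(J_2,y+m_1,k+1)$, and return $m$.

The records partition the cell and arrive from left to right. The stage also fails if $\mathcal C$ is empty or a scan is unfinished at time $t_{j+1}$.

**Step 3: compression.** Records are compressed as they arrive. Fix a smallest $\epsilon$-net for $\mathcal Q$. In the cell of $a$, each net point $F^\circ$ gives a hypothesis
$$h(x)=F_z^\circ(x)-F_z^\circ(a)+y_a.$$
A function *agrees* with $(J,y)$ if it is within $4\epsilon$ of $y$ throughout $J$. The *survivors* are the hypotheses that agree with all records stored so far in this cell. A new record is stored exactly when the pointwise median of the survivors does not agree with it. The stage fails if no survivor remains.

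If $x$ lies in a stored record $(J,y)$, set $Y(x)=y$. Otherwise, let $Y(x)$ be the median at $x$ of the hypotheses that agree with the stored records of its cell lying to its left. For $x$ in the cell of $a$, define
$$\widetilde L(x)=\inf_{\mathcal C}\Psi_a+Y(x)-5\epsilon,\qquad \widetilde U(x)=\sup_{\mathcal C}\Psi_a+Y(x)+5\epsilon,\tag{5}$$
and set $\widetilde L=0$ to the left of all cells. The reported band on $[0,V]$ is
$$L_{t,z}(x)=\widetilde L(x-\delta),\qquad U_{t,z}(x)=\widetilde U(x).$$

### 3.2 Memory and Metric Entropy

**Theorem 3.1.** *Let $\mathcal Q$ be regular. Under each sampling scheme, the following statements hold.*

*(a) For $t\ge3$, the algorithm retains at most $C(\log t)^C\{1+\mathcal H(\mathcal Q,t^{-1/2})\}$ bits.*

*(b) For every model, whether or not it belongs to $\mathcal Q$,*
$$\mathbb P\big(L_{t,z}(x)\le F_z(x)\le U_{t,z}(x)\text{ for all }t,\ z\text{ and }x\in[0,V]\big)\ge1-\alpha.$$

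*(c) For every $Q\in\mathcal Q$, almost surely and uniformly in $z$ and $x\in[0,V]$,*
$$U_{t,z}(x)-L_{t,z}(x)\le\{2\sigma_z(x)+o(1)\}\rho_t.$$
*Under synchronous or asynchronous sampling, the band at time $t$ contains $F$ and has width at most $C\rho_t$ with probability tending to one uniformly over $\mathcal Q$.*

*(d) Suppose an online algorithm outputs $F^*$ at time $t$ with $\mathbb P(\|F^*-F^Q\|_\infty\le\epsilon)\ge1/2$ for all $Q\in\mathcal Q$. Then $M_t\ge\mathcal H(\mathcal Q,2\epsilon)-1$.*

For a single quantile $x_\tau=F_z^{-1}(\tau)$ with $0<\tau<1$, skip Step 3 and use $Y=y$ on each record $(J,y)$ in (5). As the records pass, retain two numbers:

- $\underline x$, the largest right endpoint of a record on which $\widetilde U<\tau$, or $0$ if there is none;
- $\overline x$, the smallest left endpoint of a record on which $\widetilde L\ge\tau$, or $V$ if there is none.

Report $I_t=[\underline x,\overline x+\delta]$, with $[0,V]$ as the trivial output.

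**Theorem 3.2.** *This algorithm retains at most $C(\log t)^C$ bits, and $\mathbb P(x_\tau\in I_t\text{ for all }t)\ge1-\alpha$ for every model. If all $F_s$ are $\kappa$-Hölder and $F_z'(x_\tau)$ exists and is positive, then almost surely*
$$\limsup_{t\to\infty}\frac{\operatorname{length}(I_t)}{\rho_t}\le\frac{2\sigma_z(x_\tau)}{F_z'(x_\tau)}.$$

Under Assumption 1 of [6], each return has a bounded continuous density that is positive on $(0,V)$ [5, Proposition 2.2]. Theorem 3.2 then applies to every $\tau$, with $\kappa=1$.

### 3.3 Metric Entropy of Return Distributions

**Theorem 3.3.** *Let $\beta=\log\gamma/\log(\gamma w)$. As $\epsilon\to0$,*

*(a)* $c\,e^{\sqrt{2\lambda\log(1/\epsilon)}}\le\mathcal H(\mathcal Q_{\rm Lip},\epsilon)\le C\log(1/\epsilon)\,e^{\sqrt{2\lambda\log(1/\epsilon)}}$;

*(b)* $\mathcal H(\mathcal Q_{\rm cont}(\omega),\epsilon)\le\epsilon^{-o(1)}$;

*(c)* $\mathcal H(\mathcal Q_{\rm mix}(w),\epsilon)=\epsilon^{-\beta+o(1)}$.

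Substituting these bounds into Theorem 3.1 gives the memory requirements.

**Corollary 3.1.** *The coverage and width in Theorem 3.1 are attained with at most*
$$(\log t)^{O(1)}e^{\sqrt{\lambda\log t}},\qquad t^{o(1)},\qquad t^{\beta/2+o(1)}$$
*bits on $\mathcal Q_{\rm Lip}$, $\mathcal Q_{\rm cont}(\omega)$ and $\mathcal Q_{\rm mix}(w)$, respectively. Conversely, suppose an online estimator has error $t^{-1/2}(\log t)^{O(1)}$ with probability at least $1/2$ throughout the class. Then it needs $\Omega(e^{\sqrt{\lambda\log t}})$ bits on $\mathcal Q_{\rm Lip}$, and $t^{\beta/2-o(1)}$ bits on $\mathcal Q_{\rm mix}(w)$.*

The lower bounds already hold with one state. For $\mathcal Q_{\rm Lip}$, the hard models satisfy Assumption 1 of [6].

## 4 Proof Outlines

This section derives the theorems from six lemmas. Their proofs are in Appendix A.

### 4.1 Coverage, Memory and Width

Define $\Lambda_k(Q)=\sup_{s,x}\mathbb P_s^Q(G_k\le x\le G_k+\gamma^kV)$.

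**Lemma 4.1.** *We have $\Lambda_{k+l}\le\Lambda_k\Lambda_l$. A class is regular if and only if $\sup_Q\Lambda_k(Q)<1$ for some $k$. Its return distribution functions are then uniformly Hölder. The three classes of Section 2.3 are regular.*

**Lemma 4.2.** *For every model, there is an event $\mathcal E_j$ of probability at least $1-2\alpha_j$ with the following properties. First, $Q^B\in\mathcal C$. Second, every call $\mathrm{Est}(E)$ reads at most $16\ell\{\mathbb P(E)+\epsilon_0\}/\epsilon_0^2$ rollouts. Third, every returned estimate is within $\epsilon_0$ of $\mathbb P(E)$.*

Let $\mathcal W_j$ be the event that $n_s\ge d_sT/2$ for all $s$, and that every $D$ consecutive rounds of Step 2 sample every state. Waiting times for a state have geometric tails, and $n_s/T\to d_s$ almost surely. By the Borel–Cantelli lemma, $\mathcal E_j\cap\mathcal W_j$ holds for all large $j$, almost surely.

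**Lemma 4.3.** *For all large $j$, uniformly over $Q\in\mathcal Q$, stage $j$ does not fail on $\mathcal E_j\cap\mathcal W_j$.*

**Lemma 4.4.** *Let $Q\in\mathcal Q$ and work on $\mathcal E_j\cap\mathcal W_j$.*

*(a) For large $j$, we have $|\Psi_a(Q')-\Psi_a(Q^B)|\le C\rho_T$ for all knots $a$ and all $Q'\in\mathcal C$. The constants depend on $Q$ only through $\min_sd_s$.*

*(b) Along a sequence of stages with $n_s/T\to d_s$, let knots $a,a'$ converge to $x$, and let $Q',Q''\in\mathcal C$. Then*
$$\{\Psi_a(Q')-\Psi_a(Q^B)\}-\{\Psi_{a'}(Q'')-\Psi_{a'}(Q^B)\}\le\{2\sigma_z(x)+o(1)\}\rho_T.$$

**Proof of Theorem 3.1.** (a) Only stages with $t_j\le t^2$ have begun by time $t$, and there are $O(\log^2t)$ of them. Each has $|\mathcal S|^2(B+1)$ counters. A rollout is described by $D$ rounded rewards. A scan keeps a stack of depth at most $D+1$, and each estimate is a ratio of two integers at most $t$. These objects, and any single record, take $(\log t)^{O(1)}$ bits.

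When a record is stored, the median differs from $y$ by more than $4\epsilon$ at some point of $J$. At least half of the survivors do so as well, and they are eliminated. Hence each cell stores at most $\mathcal H(\mathcal Q,\epsilon)+1$ records. Only two stages hold records at time $t$, and both have $\epsilon\ge t^{-1/2}$.

(b) Work on $\mathcal E_j$, and suppose that the stage does not fail. In a record $(J,y)$, the number $y$ is a sum of at most $D+1$ signed estimates. Their targets add up to $\Gamma_a$ at the left endpoint of $J$. Moreover, $\mathbb P(\widetilde G\in J)\le3\epsilon_0$. Therefore
$$|\Gamma_a(x)-y|\le(D+4)\epsilon_0=\epsilon\qquad(x\in J).\tag{6}$$
For a record that was not stored, $Y$ is exactly the median against which that record was checked. Thus $|Y-y|\le4\epsilon$ on every record, and $|Y-\Gamma_a|\le5\epsilon$. This does not require $Q\in\mathcal Q$. By (4) and $Q^B\in\mathcal C$, we obtain $\widetilde L\le\widetilde F\le\widetilde U$. Now apply (3) and sum the failure probabilities $2\alpha_j$.

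(c) By Lemma 4.3, almost surely all late stages succeed. For $x$ in the cell of $a$,
$$\widetilde U(x)-\widetilde F(x)=\sup_{\mathcal C}\Psi_a-\Psi_a(Q^B)+O(\epsilon),$$
and the analogous identity holds for $\widetilde L$. Since $\epsilon=o(\rho_T)$, Lemma 4.4(b) shows that whenever $x_j,x_j'\to x$,
$$\{\widetilde U(x_j)-\widetilde F(x_j)\}+\{\widetilde F(x'_j)-\widetilde L(x'_j)\}\le\{2\sigma_z(x)+o(1)\}\rho_T.\tag{7}$$
Take $x_j'=x_j-\delta$. By (3), $\widetilde F(x_j)-\widetilde F(x_j')\le C\delta^\kappa=o(\rho_T)$. Compactness of $[0,V]$ and continuity of $\sigma_z$ make the resulting width bound uniform. Also, $\rho_t/\rho_T\to1$ over the reporting period.

For the last assertion, use Lemma 4.4(a). Under synchronous or asynchronous sampling, $\mathbb P(\mathcal W_j)$ does not depend on $Q$ and tends to one.

(d) Take a maximal family of $N$ models whose tuples $F^Q$ are more than $2\epsilon$ apart. It is a $2\epsilon$-net, so $\log_2N\ge\mathcal H(\mathcal Q,2\epsilon)$. For a fixed seed there are at most $2^{M_t}$ outputs, and each is within $\epsilon$ of at most one member. The average success probability over the family is therefore at most $2^{M_t}/N$. ∎

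**Proof of Theorem 3.2.** The memory bound follows from the first paragraph of the preceding proof. On $\mathcal E_j$, the inequalities $\widetilde L\le\widetilde F\le\widetilde U$ and (3) give $\underline x\le x_\tau\le\overline x+\delta$.

For the length, apply Lemmas 4.3 and 4.4 to the class $\{Q\}$. Every $x\in(\underline x,\overline x]$ satisfies $\widetilde L(x)<\tau\le\widetilde U(x)$. Hence $F_z(x)=\tau+O(\rho_T)$, and so $x=x_\tau+O(\rho_T)$. For two such points $x\le x'$, we have $\widetilde L(x')<\widetilde U(x)$. Then (7) gives
$$F_z'(x_\tau)(x'-x)=\widetilde F(x')-\widetilde F(x)+o(\rho_T)\le\{2\sigma_z(x_\tau)+o(1)\}\rho_T.$$
Since $\delta=o(\rho_T)$, the claim follows. ∎

### 4.2 Upper Bounds on the Entropy

The Bellman equation reads $\widehat\eta_s(\xi)=\sum_v\widehat Q_{sv}(\xi)\widehat\eta_v(\gamma\xi)$. Iterating it gives
$$|\widehat\eta_s(\xi)|\le\prod_{k\ge0}\varrho(\gamma^k\xi),\qquad \varrho(\xi)=\max_s\sum_v|\widehat Q_{sv}(\xi)|\le1.\tag{8}$$

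We use the following encoding. Let $\nu$ be a measure on $[0,V]$ with mass at most one and no atoms. The function $\nu([0,x])-x\,\nu([0,V])/V$ extends to a continuous $V$-periodic function. For $i\ne0$, its $i$th Fourier coefficient has modulus $|\widehat\nu(2\pi i/V)|/(2\pi|i|)$. A sum of $m$ such terms with $|i|\le N$, together with the linear part, can be encoded to accuracy $\epsilon/4$ with $O((m+1)\log(N/\epsilon))$ bits.

**Lipschitz densities.** Integration by parts gives $\varrho(\xi)\le3A/|\xi|$. For $y=\log(|\xi|/3A)\ge0$, (8) yields
$$|\widehat\eta_s(\xi)|\le\exp\Big\{-\sum_{k\ge0}(y-k\lambda)_+\Big\}\le e^{-y^2/(2\lambda)}.$$
Let $y_0=\sqrt{2\lambda\log(1/\epsilon)}$. The terms with $|i|>Ce^{y_0}$ contribute at most $C\int_{y_0}^\infty e^{-y^2/(2\lambda)}dy=o(\epsilon)$. Encoding the remaining terms proves the upper bound in Theorem 3.3(a).

**Mixtures.** Let $n$ be the least integer with $(\gamma w)^n\le\epsilon$. Put $N=\gamma^{-n}\asymp\epsilon^{-\beta}$ and $m=\lceil\sqrt n\rceil$. Each transition independently uses $Q^1$ with probability $1-w$. Write $\eta_s=\eta'+\eta''$, where $\eta'$ comes from the trajectories that use $Q^1$ fewer than $m$ times in the first $n$ steps.

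The mass of $\eta'$ is at most $n^mw^{n-m}\le\epsilon N^{1+o(1)}$. Its distribution function is Hölder, because $\eta'\le\eta_s$. Record the points at which it crosses multiples of $\epsilon/8$, each to precision $\epsilon^C$. This encodes it within $\epsilon/2$ using $N^{1+o(1)}$ bits.

Conditioning on which steps use $Q^1$ gives $|\widehat{\eta''}(\xi)|\le(3AN/|\xi|)^m$. The terms with $|i|>CN\epsilon^{-1/m}$ therefore contribute $O(\epsilon/m)$. Since $\epsilon^{-1/m}=N^{o(1)}$, only $N^{1+o(1)}$ terms remain. This proves the upper bound in Theorem 3.3(c).

**Rewards without atoms.** Here $\varrho$ need not tend to zero, and we use the following estimate instead. Call a set *separated* if its points are at least one apart.

**Lemma 4.5.** *Fix $q>0$ and a nondecreasing $\omega$ with $\omega(0+)=0$. Let $\mathcal M$ be a nonempty family of probability measures $\mu$ on $[-1,1]$ with $\mu(J)\le\omega(|J|)$ for all closed intervals $J$. Define*
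$$Z_n=\sup_{\mu,\Xi}\ \sum_{\xi\in\Xi}\ \prod_{k<n}|\widehat\mu(\gamma^k\xi)|^q,$$
*where $\mu\in\mathcal M$ and $\Xi$ ranges over separated sets of diameter at most $\gamma^{-n}$. Then $Z_n=e^{o(n)}$.*

Let $Q\in\mathcal Q_{\rm cont}(\omega)$. Write $P_{sv}=Q_{sv}([0,1])$, and let $\check Q_{sv}$ be the reflection of $Q_{sv}$ about zero. The probability measure
$$\mu=\frac1{|\mathcal S|}\sum_{s,v:\,P_{sv}>0}\frac{Q_{sv}*\check Q_{sv}}{P_{sv}}$$
satisfies $\mu(J)\le|\mathcal S|\omega(|J|)$. By the Cauchy–Schwarz inequality, $\varrho^2\le|\mathcal S|\widehat\mu$.

The frequencies $2\pi i/V$ with $|i|\le N$ split into $\lceil V\rceil$ separated sets. Choose $n=O(\log N)$ with $\gamma^{-n}\ge4\pi N/V$. For any $0<q'\le q/2$, (8) and Lemma 4.5 with exponent $q'$ give
$$\sum_{|i|\le N}|\widehat\eta_s(2\pi i/V)|^q\le|\mathcal S|^{q'n}e^{o(n)}.$$
Since $q'$ is arbitrary, this sum is at most $N^{o(1)}$ for every $q>0$, uniformly over the class.

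Take $N=\lceil\epsilon^{-3/\kappa}\rceil$. By Hölder continuity, the Fejér mean of order $N$ has error $O(N^{-\kappa/2})=o(\epsilon)$. Deleting its terms with $|\widehat\eta_s(2\pi i/V)|\le\epsilon^2$ costs $O(\epsilon^2\log N)$. At most $\epsilon^{-2q}N^{o(1)}$ terms remain. Letting $q\downarrow0$ proves Theorem 3.3(b).

### 4.3 Lower Bounds on the Entropy

We use models with uniform transitions and i.i.d. rewards independent of the states. Let $p_0(r)=2(1-r)$.

**Lemma 4.6.** *Fix $w\in[0,1)$. For large $N$, there are at least $2^{cN}$ functions $h$ on $[0,1]$ with*
$$\int_0^1h=0,\qquad |h|\le C\sqrt{N\log N}\,p_0,\qquad \operatorname{Lip}(h)\le CN^2,$$
*and the following property. Let $u\in[0,w]$ and $b\in(0,1]$ be such that the measures*
$$\mu_h=u\delta_0+\{(1-u)p_0+bh\}\,dr$$
*are nonnegative. Let $\mu_0$ correspond to $h=0$, and let $\eta^0$ be its return law. Then*
$$|\widehat\mu_0(\xi)|\ge\max\{u,\ c/(1+|\xi|)\},\tag{9}$$
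*and the return distribution functions of the $\mu_h$ are pairwise at distance at least*
$$c\,bN^{-1/2}\min_{|\xi|\le4\pi N}|\widehat{\eta^0}(\xi)|.\tag{10}$$

We have $\widehat{\eta^0}(\xi)=\prod_k\widehat\mu_0(\gamma^k\xi)$. The factors with $|\gamma^k\xi|\le1$ have modulus at least $\cos(\gamma^k\xi)$, so their product is bounded below. When $|\xi|\le4\pi N$, at most $\lambda^{-1}\log N+C$ other factors remain, and we bound them by (9).

For Theorem 3.3(a), take $u=0$ and $b=N^{-3}$. The densities are positive on $(0,1)$, and their supremum norms and Lipschitz constants are at most $3$. The distance (10) is at least $\exp\{-(\log N+C)^2/(2\lambda)\}$. This exceeds $2\epsilon$ when $N$ is a small constant multiple of $e^{\sqrt{2\lambda\log(1/\epsilon)}}$. Hence $\mathcal H(\mathcal Q_{\rm Lip},\epsilon)\ge cN$.

For Theorem 3.3(c), take $u=w(1-1/\log N)$ and $b=N^{-1/2}(\log N)^{-2}$. For large $N$ we have $|bh|\le(w-u)p_0$. Thus $\mu_h\ge(1-w)p_0\,dr$, and the models lie in $\mathcal Q_{\rm mix}(w)$. The distance (10) is at least
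$$cN^{-1-\log(1/w)/\lambda}(\log N)^{-2}=cN^{-1/\beta}(\log N)^{-2}.$$
This exceeds $2\epsilon$ for some $N=\epsilon^{-\beta+o(1)}$, which completes the proof of Theorem 3.3. ∎

## 5 Conclusions

The memory needed for anytime-valid inference on a return distribution is governed by metric entropy. Discounting makes this entropy subpolynomial whenever the rewards have no atoms. For Lipschitz densities, the optimal memory is $e^{\sqrt{\log(1/\gamma)\log t}}$ up to polylogarithmic factors, far below what atomic representations require.

Coverage holds in finite samples, but the width bounds are asymptotic, with $|\mathcal S|$ and $\gamma$ fixed. The polylogarithmic factors are large, and the compression step searches a net. A practical algorithm with these guarantees, and the optimal dependence on the number of states and the horizon, remain open.

## A Proofs of Supporting Results in Section 4

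### A.1 Proof of Lemma 4.1

The intervals $[G_k,G_k+\gamma^kV]$ are nested and contain $G$. Conditioning on the first $k$ steps gives $\Lambda_{k+l}\le\Lambda_k\Lambda_l$.

We have $\Lambda_k\le\sup_{s,x}\mathbb P_s(|G-x|\le\gamma^kV)$, which tends to zero uniformly on a regular class. Conversely, suppose that $G\in[x,y]$ and $y-x\le\gamma^kV$. The $k$th interval then contains $x$ or $y$, so $\eta_s([x,y])\le2\Lambda_k$. If $\sup_Q\Lambda_k<1$ for some $k$, then $\Lambda_k$ decays geometrically, and a uniform Hölder bound follows.

Given $S_1$, the reward $R_0$ is independent of the later rewards. Hence, for $k\ge1$,
$$\Lambda_k\le\max_s\sum_v\sup_{|J|=\gamma^kV}Q_{sv}(J).$$
For the three classes, this is at most $A\gamma^kV$, $|\mathcal S|\omega(\gamma^kV)$ and $w+A\gamma^kV$, respectively. ∎

### A.2 Proof of Lemma 4.2

At $Q'=Q^B$, the exponential of the left side of (2) is a product of factors with conditional mean one. Markov's inequality and a union bound over tests give $\mathbb P(Q^B\notin\mathcal C)\le\alpha_j$.

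Whether a rollout uses a transition is decided before its reward and successor are seen. The rollouts from a given state are therefore i.i.d., if we extend them with fresh transitions after time $t_{j+1}$. The event examined by a call is determined by the rollouts that precede the call.

Let $\hat p$ be a binomial frequency with $n$ trials and mean $p$. Chernoff's bound and the inequality $\mathrm{kl}(x\|p)\ge(\sqrt x-\sqrt p)^2$ show that
$$|\sqrt{\hat p}-\sqrt p|\le\sqrt{\ell/n}$$
with probability at least $1-2e^{-\ell}$. Take a union bound over the $|\mathcal S|(B+1)$ scans, the index of the first rollout of a call, and $n$. The last two are at most $t_{j+1}$, so the total failure probability is at most $\alpha_j$.

On the remaining event,
$$|\hat p-p|\le2\sqrt{\hat p\ell/n}+\ell/n\le2\sqrt{p\ell/n}+3\ell/n.$$
The first inequality gives the accuracy at stopping. The second shows that the call stops once $n\ge\max\{16p\ell/\epsilon_0^2,\ 6\ell/\epsilon_0\}$. ∎

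### A.3 Proof of Lemma 4.3

The set $\mathcal C$ contains $Q^B$. By (3), $\mathbb P(\widetilde G\in J)\le C(|J|+\delta)^\kappa$. At depth $D$ this is below $\epsilon_0$ for large $T$, so Algorithm 1 does not declare failure.

Let $m_0\le CB^{-\kappa}$ be the probability that $\widetilde G$ lies in a given cell. By (3), the event in the initial call also has probability at most $m_0$.

A bisected interval has probability $m>\epsilon_0$. By Lemma 4.2, the estimates for its two halves read at most $48\ell m/\epsilon_0^2$ rollouts together. Intervals at the same depth are disjoint. Since $\ell=O(\sqrt D)$, the whole scan reads at most
$$80\ell D(m_0+\epsilon_0)/\epsilon_0^2\le CD^{7/2}B^{-\kappa}T$$
rollouts. On $\mathcal W_j$, each takes at most $D^2$ rounds. As $B^\kappa\ge D^6$, the scan ends within $O(T/\log T)=o(t_{j+1}-t_j)$ rounds.

Finally, a net point within $\epsilon$ of $F^Q$ gives a hypothesis with
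$$|h-\Gamma_a|\le2\epsilon+C\delta^\kappa+\epsilon_0\le3\epsilon.$$
By (6), it agrees with every record and always survives. ∎

### A.4 Proof of Lemma 4.4

**Step 1: Consequences of the interval tests.** Let $Q'\in\mathcal C$ and $E=J\times\{v\}$, and let $c$ be an integer with $1\le c\le B$. For large $T$ we have $c\theta\le1$. For the tests $\pm c\mathbf 1_E$, the right side of (2) is $O(\log\log T)=O(T\theta^2)$. Using $\log(1+y)\le y$ and $e^y-1\le y+y^2$ for $|y|\le1$, we obtain
$$|(\bar Q_s-Q'_s)(E)|\le\theta\{C/c+cQ'_s(E)\}.$$

Let $\|f\|_{BV}$ be $\|f\|_\infty$ plus the largest total variation of $f(\cdot,v)$. For $y>0$, the set $\{f(\cdot,v)>y\}$ is a disjoint union of runs of grid points. The integral over $y$ of the number of runs is at most $\|f\|_{BV}$. Sum the preceding bound over the runs, integrate over $y$, and do the same for $-f$. This gives
$$|(\bar Q_s-Q'_s)f|\le C\theta\big(\|f\|_{BV}/c+c\|f\|_\infty\big).\tag{A.1}$$
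Since $Q^B\in\mathcal C$, the same bound holds for $Q'_s-Q^B_s$. Taking $c=\lceil\zeta^{-1/2}\rceil$, we see that a function with bounded variation norm and supremum norm at most $\zeta\le1$ contributes $O(\theta\sqrt\zeta)$ for large $T$.

**Step 2: A telescoping identity.** Let $F_s^{(k)}$ be the distribution function of $G_k$ under $Q^B$. Fix $n$ and $a\in\mathbb R$. For $0\le k\le n$, consider $F^{(n-k)}_{S_k}((a-G_k)/\gamma^k)$. This sequence starts at $\mathbb P_z^{Q^B}(G_n\le a)$ and ends at $\mathbf 1\{G_n\le a\}$. Summing the expectations of its increments under $Q'$ gives
$$\mathbb P_z^{Q'}(G_n\le a)-\mathbb P_z^{Q^B}(G_n\le a)=\sum_s(Q'_s-Q_s^B)\phi'_s,\tag{A.2}$$
where
$$\phi'_s(r,v)=\sum_{k<n}\mathbb E_z^{Q'}\Big[\mathbf 1\{S_k=s\}\Big\{F_v^{(n-k-1)}\Big(\frac{a-G_k-\gamma^kr}{\gamma^{k+1}}\Big)-F_s^{(n-k)}\Big(\frac{a-G_k}{\gamma^k}\Big)\Big\}\Big].$$
Here we used $Q_s^B\phi'_s=0$, which is the Bellman recursion. The function $\phi_s'$ is monotone in $r$, and its $k$th term is bounded by $\Lambda_k(Q')\le1$.

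Apply (A.2) with $n=k$ for every starting state, and use (A.1) with $c=1$. This gives $\Lambda_k(Q')\le\Lambda_k(Q^B)+Ck\theta$. Coupling $Q^B$ with $Q$ gives $\Lambda_k(Q^B)\le C(\gamma^k+1/B)^\kappa$. Hence there is $k_0$, depending only on the class, such that $\Lambda_{k_0}(Q')\le1/2$ for large $T$. By Lemma 4.1,
$$\Lambda_k(Q')\le2^{-\lfloor k/k_0\rfloor}.\tag{A.3}$$
Now take $n=D$. Then $\|\phi_s'\|_{BV}\le6k_0$, and (A.1) and (A.2) prove (a).

**Step 3: The leading constant.** Along the sequence in (b), (A.1) implies that $Q'_s\to Q_s$ weakly. For each fixed $k$, the law of $(S_k,G_k)$ therefore converges weakly to its law under $Q$. Also, $F_v^{(D-k)}\to F_v$ uniformly.

Each term of $\phi'$ thus converges to the corresponding term of (1). The convergence is uniform in $r$, because the terms are monotone and their limits are continuous. By (A.3), $\phi'\to\phi$ uniformly. It follows from (A.1) and (A.2) that
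$$\Psi_a(Q')-\Psi_a(Q^B)=\sum_s(Q_s'-Q_s^B)\phi_s+o(\theta).\tag{A.4}$$

For a fixed polynomial test, the right side of (2) is $(1+o(1))T\theta^2$. Expand the logarithm to second order, and use (A.1) to replace $n_s/T$ by $d_s$. This gives
$$\sum_sd_s(\bar Q_s-Q'_s)g_s\le\theta\Big\{1+\frac12\sum_sd_s\operatorname{Var}_{Q_s}(g_s)+o(1)\Big\}.$$
A continuous monotone function is a uniform limit of rational polynomials with uniformly bounded variation, by Bernstein approximation. So (A.1) extends this inequality to $g_s=\pm b\phi_s/d_s$, for any $b>0$. Consequently,
$$\Big|\sum_s(\bar Q_s-Q_s')\phi_s\Big|\le\theta\Big\{\frac1b+\frac b2\sigma_z^2(x)+o(1)\Big\}.$$
Optimizing over $b$ gives the bound $\{\sigma_z(x)+o(1)\}\rho_T$. The same bound holds for $Q''$. Subtracting the two instances of (A.4) proves (b). ∎

### A.5 Proof of Lemma 4.5

The notation of this proof is local. If $Z_n$ grew exponentially, the frequencies carrying the sum would be spread out at almost every scale. We show that $\widehat\mu$ cannot stay large on such frequencies.

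Write $\Pi_n(\xi)=\prod_{k<n}|\widehat\mu(\gamma^k\xi)|^q$, so that $\Pi_{l+m}(\xi)=\Pi_l(\xi)\Pi_m(\gamma^l\xi)$. Divide the line into cells of length $\gamma^{-l}$. In each cell that meets $\Xi$, choose a point of $\Xi$ maximizing $\Pi_m(\gamma^l\xi)$. After multiplication by $\gamma^l$, the points from alternate cells are separated. Hence $Z_{l+m}\le2Z_lZ_m$. By Fekete's lemma, $h=\lim n^{-1}\log Z_n\ge0$ exists, and $Z_n\ge e^{hn}/2$.

Suppose that $h>0$. For each $n$, choose $\mu$ and $\Xi$ with $\sum_\Xi\Pi_n\ge e^{hn}/4$. Draw $Y\in\Xi$ with probability proportional to $\Pi_n$. Its Shannon entropy satisfies
$$H(Y)+\mathbb E\log\Pi_n(Y)\ge hn-\log4,\qquad H(Y)\le\lambda n+\log2.\tag{A.5}$$
By Jensen's inequality, for large $n$,
$$\frac1n\sum_{k<n}\mathbb E|\widehat\mu(\gamma^kY)|^2\ge c_0:=e^{-4\lambda/q}.\tag{A.6}$$

**Step 1: The frequency is spread out at most scales.** For $i\ge0$, let $\mathcal P_i$ be the partition into dyadic intervals with length in $(\gamma^{-i}/2,\gamma^{-i}]$. These partitions are nested. Let $Y'_i$ be a conditionally independent copy of $Y$, given its $\mathcal P_i$-cell. For an integer $l$, put
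$$\beta_i=\mathbb P\big(|Y-Y_i'|\le\gamma^{l-i}/2\big).$$
We claim that $l$ can be chosen so that
$$\limsup_{n\to\infty}\frac1n\sum_{i\le n}\beta_i\le\frac{c_0}4.\tag{A.7}$$

Let $\pi_i$ be the probability of the $\mathcal P_i$-cell containing $Y$. For $0\le i\le n-l$, set
$$W_i=\log(\pi_{i+l}/\pi_i)+\log\Pi_l(\gamma^iY).$$
Given the $\mathcal P_{i+l}$-cell, the expectation of $e^{W_i}$ is at most the sum, over its $\mathcal P_i$-subcells, of the largest value of $\Pi_l(\gamma^i\xi)$ with $\xi\in\Xi$ in the subcell. Points from every third subcell are separated after multiplication by $\gamma^i$. Hence $\mathbb Ee^{W_i}\le3Z_l$.

Since $|\widehat\mu|\le1$, telescoping gives
$$\sum_{i=0}^{n-l}W_i\ge\sum_{i=n-l+1}^n\log\pi_i-\sum_{i=0}^{l-1}\log\pi_i+l\log\Pi_n(Y).$$
For $i>n-l$, the set $\Xi$ meets $e^{O(l)}$ cells, so $-\mathbb E\log\pi_i=O(l)$. For $i<l$, each cell contains $e^{O(l)}$ points of $\Xi$, so $-\mathbb E\log\pi_i\ge H(Y)-O(l)$. By (A.5),
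$$\sum_i\mathbb EW_i\ge lhn-O(l^2).$$

Fix $\zeta>0$. Take $l\ge1/\zeta$ so large that $3Z_l\le e^y$, where $y=(h+\zeta)l$. Then $\mathbb E(W_i-y)_+\le\mathbb Ee^{W_i-y}\le1\le\zeta l$. It follows that
$$\sum_i\mathbb E(y-W_i)_+\le2\zeta ln+O(l^2).$$
Markov's inequality gives $\sum_i\mathbb P(W_i<hl/2)\le4\zeta n/h+O(l)$. Since $\pi_i/\pi_{i+l}\le\min\{1,e^{-W_i}\}$,
$$\sum_i\mathbb E\frac{\pi_i}{\pi_{i+l}}\le n\Big(\frac{4\zeta}h+e^{-hl/2}\Big)+O(l).$$

The $i$th term is the probability that $Y$ and $Y'_{i+l}$ share a $\mathcal P_i$-cell. By the Cauchy–Schwarz inequality, the probability that their cells are equal or adjacent is at most three times this. That probability bounds $\beta_{i+l}$. Choosing $\zeta$ small and then $l$ large proves (A.7). Fix this $l$, and put $c_1=\gamma^{l+1}/2$.

**Step 2: A weighted energy is large.** Fix integers $K,L\ge1$. Let $X\sim\mu$ be independent of the frequencies. Apply Lemma B.1 with $K$ and $\zeta=c_0/4$. It supplies an integer $m$ that does not depend on $n$, a filtration $(\mathcal F_j)$, and normalized variances $v_j$. For $j<m$, define
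$$a_j=\min\Big\{v_j,\Big(K-\sum_{i<j}v_i\Big)_+\Big\}.$$
The weight $a_j$ is $\mathcal F_j$-measurable. The weights sum to at most $K$, with equality with probability at least $1-c_0/4$.

For fixed $\xi$, let $f_j(\xi)=\mathbb E[e^{\mathrm i\xi X}\mid\mathcal F_j]$. Then
$$\Big|\mathbb E\sum_{j<m}a_jf_j(\xi)\Big|=\Big|\mathbb E\,e^{\mathrm i\xi X}\sum_{j<m}a_j\Big|\ge K\big(|\widehat\mu(\xi)|-c_0/4\big).$$
The Cauchy–Schwarz inequality yields
$$\sum_{j<m}\mathbb E\big[a_j|f_j(\xi)|^2\big]\ge K\big(|\widehat\mu(\xi)|^2-c_0/2\big).\tag{A.8}$$

**Step 3: Comparison of two frequencies.** Let $\Delta_j=f_{j+L}-f_j$. Orthogonality of martingale increments gives $\sum_j\mathbb E|\Delta_j(\xi)|^2\le L$ for every $\xi$.

Let $\xi'=\xi+\vartheta$, where $c_12^j\le|\vartheta|\le2^j$. We have
$$f_j(\xi')-e^{\mathrm i\vartheta X}f_j(\xi)=-\Delta_j(\xi')+e^{\mathrm i\vartheta X}\Delta_j(\xi)+\big\{f_{j+L}(\xi')-e^{\mathrm i\vartheta X}f_{j+L}(\xi)\big\}.$$
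Given $\mathcal F_j$, the second moment of the left side is at least
$$|f_j(\xi)|^2\operatorname{Var}(e^{\mathrm i\vartheta X}\mid\mathcal F_j)\ge\tfrac12c_1^2v_j|f_j(\xi)|^2,$$
because $|e^{\mathrm iy}-1|^2\ge y^2/2$ for $|y|\le1$.

The term in braces is the $\mu$-average of $e^{\mathrm i\xi x}(e^{\mathrm i\vartheta x}-e^{\mathrm i\vartheta X})$ over the level-$(j+L)$ cell of $X$. Its second moment given $\mathcal F_{j+L}$ is at most $2\cdot4^{-L}v_{j+L}$. Multiplying by $\mathbf 1\{a_j>0\}$ and using $a_j\le v_j$, we obtain
$$\mathbb E\big[a_j|f_j(\xi)|^2\big]\le\frac6{c_1^2}\Big\{\mathbb E|\Delta_j(\xi)|^2+\mathbb E|\Delta_j(\xi')|^2+2\cdot4^{-L}\,\mathbb E\big[v_{j+L}\mathbf 1\{a_j>0\}\big]\Big\}.\tag{A.9}$$
If $a_j>0$, then $\sum_{i<j}v_i<K$. Since every $v_i\le1$, this implies $\sum_jv_{j+L}\mathbf 1\{a_j>0\}\le K+L+1$.

**Step 4: The contradiction.** Put $i(j)=\lfloor j\log2/\lambda\rfloor$, and take $\xi=\gamma^kY$ and $\xi'=\gamma^kY'_{k+i(j)}$. These two frequencies have the same law. They satisfy $c_12^j\le|\xi-\xi'|\le2^j$, except with probability at most $\beta_{k+i(j)}$. On the exceptional event, use $|f_j|\le1$ in place of (A.9).

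Average over the frequencies and sum over $j<m$. Together with (A.8), this gives
$$K\Big(\mathbb E|\widehat\mu(\gamma^kY)|^2-\frac{c_0}2\Big)\le\frac{12}{c_1^2}\big\{L+4^{-L}(K+L+1)\big\}+\sum_{j<m}\beta_{k+i(j)}\,\mathbb Ea_j.$$
The weights do not depend on $k$. Average over $k<n$ and let $n\to\infty$. By (A.6) and (A.7),
$$\frac{Kc_0}4\le\frac{12}{c_1^2}\big\{L+4^{-L}(K+L+1)\big\}.$$
Divide by $K$, let $K\to\infty$, and then let $L\to\infty$. We obtain $c_0\le0$, a contradiction. Hence $h=0$. ∎

### A.6 Proof of Lemma 4.6

For $\xi\neq0$,
$$\widehat p_0(\xi)=\frac{2(1-\cos\xi)}{\xi^2}+\frac{2\mathrm i(\xi-\sin\xi)}{\xi^2}.$$
Its real part is nonnegative, and its modulus is at least $c/(1+|\xi|)$. Since $\widehat\mu_0=u+(1-u)\widehat p_0$, this proves (9).

Let $\mathcal I$ be the set of multiples of $3$ in $[N,(2-\gamma)N]$. For $\varsigma\in\{\pm1\}^{\mathcal I}$, define
$$h(r)=\sin^4(\pi r)\sum_{n\in\mathcal I}\varsigma_n\cos(2\pi nr).$$
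The sum is $CN^2$-Lipschitz. Hoeffding's inequality on a grid of mesh $N^{-2}$ shows that it is bounded by $C\sqrt{N\log N}$ for at least half of the sign vectors. A Hamming ball of radius $|\mathcal I|/4$ contains a fraction at most $e^{-|\mathcal I|/8}$ of all vectors. We can therefore greedily select $2^{cN}$ vectors that obey the bound and differ pairwise in at least $|\mathcal I|/4$ places. Since $\sin^4(\pi r)\le\pi(1-r)$, the stated bounds on $h$ hold.

The function $\sin^4(\pi r)$ is a trigonometric polynomial of degree two with mean $3/8$. Hence $\int h=0$ and $\widehat h(2\pi n)=3\varsigma_n/16$ for $n\in\mathcal I$.

Four integrations by parts show that the Fourier transform of $r\sin^4(\pi r)\mathbf 1_{[0,1]}(r)$ is $O(|\xi|^{-4})$. For $0\le\xi\le2\pi\gamma(2-\gamma)N$, every frequency $\pm2\pi n$ with $n\in\mathcal I$ is at distance at least $2\pi(1-\gamma)^2N$ from $\xi$. On this range, $|\widehat h'(\xi)|\le CN^{-3}$, and so $|\widehat h(\xi)|\le C\xi N^{-3}$.

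Now let $\xi=2\pi n$ with $n\in\mathcal I$. By (9),
$$\sum_{k\ge1}\frac{b|\widehat h(\gamma^k\xi)|}{|\widehat\mu_0(\gamma^k\xi)|}\le\frac{Cb}N.$$
The return law $\eta^h$ of $\mu_h$ therefore satisfies
$$\widehat{\eta^h}(\xi)=\prod_{k\ge0}\widehat\mu_h(\gamma^k\xi)=\widehat{\eta^0}(\gamma\xi)\Big\{\widehat\mu_0(\xi)+\frac{3b}{16}\varsigma_n+O(b/N)\Big\}.$$
If two sign vectors differ at $n$, the corresponding transforms differ at $2\pi n$ by at least $b|\widehat{\eta^0}(\gamma\xi)|/4$.

The difference of the two distribution functions is supported on $[0,V]$. Its Fourier transform at $2\pi n$ has the modulus of the preceding difference divided by $2\pi n$. Bessel's inequality on $[0,\lceil V\rceil]$, applied to at least $|\mathcal I|/4$ such frequencies, gives (10). ∎

## B Proof of a Technical Lemma

**Lemma B.1.** *Let $\mathcal M$ be as in Lemma 4.5, and let $K,\zeta>0$. There is an integer $m$ such that every $\mu\in\mathcal M$ admits a translate of the dyadic grid with the following property. Let $X\sim\mu$, and let $\mathcal F_j$ be generated by the cell of length $2^{-j}$ containing $X$. Then $v_j=4^j\operatorname{Var}(X\mid\mathcal F_j)\in[0,1]$ satisfies*
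$$\mathbb P\Big(\sum_{j<m}v_j<K\Big)\le\zeta.$$

**Proof.** Put $b_j=\mu([X-2^{-j},X+2^{-j}])$, which is positive almost surely. Let $r_j=1-b_{j+1}/b_j\in[0,1]$. Covering $[-1,1]$ by at most $3\cdot2^j$ intervals of length $2^{-j}$ shows that
$$\mathbb P(b_j<4^{-j})\le3\cdot2^{-j}.$$
Choose $j_1<j_2<\cdots$ with $\omega(2^{1-j_{i+1}})\le4^{-j_i}/2$. Outside an event of probability at most $6\cdot2^{-j_1}$, we have $b_{j_{i+1}}\le b_{j_i}/2$ for all $i$. The sum of $r_j$ over each block $[j_i,j_{i+1})$ is then at least $1/2$. Since $j_1$ is arbitrary, $\sum_{j<m}r_{j+2}\to\infty$ in probability, uniformly over $\mathcal M$.

Translate the grid by $-U$, where $U$ is uniform on $[0,1]$ and independent of $X$. Let $e_j$ indicate that $X$ lies in the middle half of its level-$j$ cell. This happens exactly when binary digits $j+1$ and $j+2$ of the fractional part of $X+U$ differ. Given $X$, the $e_j$ are therefore independent fair bits.

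Let $u_j$ be $4^j$ times the $\mu$-average of $(x-X)^2$ over the level-$j$ cell of $X$. If $e_j=1$, the cell has mass at least $b_{j+2}$. A fraction at least $r_{j+2}$ of this mass lies farther than $2^{-j-3}$ from $X$. Hence $u_j\ge e_jr_{j+2}/64$. Chebyshev's inequality, conditional on $X$, shows that $\sum_{j<m}u_j\to\infty$ in probability, uniformly over $\mathcal M$.

For each fixed grid, $\mathbb E[u_j\mid\mathcal F_j]=2v_j$. Therefore
$$\mathbb E\Big[\mathbf 1\Big\{\sum_{i<m}v_i<K\Big\}\sum_{j<m}u_j\Big]\le2\,\mathbb E\sum_{j<m}v_j\mathbf 1\Big\{\sum_{i\le j}v_i<K\Big\}\le2K.$$
By Markov's inequality,
$$\mathbb P\Big(\sum_{j<m}v_j<K\Big)\le\mathbb P\Big(\sum_{j<m}u_j<\frac{4K}\zeta\Big)+\frac\zeta2.$$
The right side is at most $\zeta$ for some $m$ that does not depend on $\mu$. By Fubini's theorem, some fixed translate satisfies the same bound. ∎
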